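# A Short Proof of Convergence for Gaussian Assumed Density Filtering in Temporal Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The Assumed Parameter Filter of Erol, Wu, Li and Russell rests on one theorem: in an identifiable state space model, the KL divergence from the parameter posterior to its Gaussian assumed density tends to zero. The published derivation passes to differential equations, and assumes along the way that the filter stays near the true parameter. We show that this assumption cannot be dropped, so the statement as printed is false. With the assumption included and the regularity conditions made explicit, we give a short proof. It (a) replaces the differential equations by one exact identity; (b) holds almost surely, in any dimension and without log-concavity; (c) gives a necessary and sufficient condition for convergence.

## 1 Introduction

Learning a static parameter from a data stream requires a summary of the posterior whose size does not grow. Assumed density filtering (ADF) obtains one by projecting onto a Gaussian after every observation, and the Assumed Parameter Filter (APF) [4] runs it inside each particle. The basic question is whether the projection errors accumulate.

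**State space models:** We work with a parameter $\Theta\in\mathbb R^d$, states $X_t$ and observations $Y_t$, where

$$\Theta\sim f_1,\qquad X_0\sim f_2,\qquad X_t\sim g(\cdot\mid x_{t-1},\theta),\qquad Y_t\sim h(\cdot\mid x_t,\theta).$$

Write $p_t(\theta)=p(\theta\mid x_{0:t},y_{0:t})$, and let $q_t$ be its ADF approximation. Theorem 1 of [4] asserts that $D_{\rm KL}(p_t\|q_t)\to0$ for identifiable models, meaning those whose posterior becomes Gaussian around the true value $\theta^\star$.

**Existing arguments:** The derivation in [4, Appendix B] follows Opper and Winther [7]. It assumes ergodicity, and that $q_t$ is concentrated close to $\theta^\star$. It then replaces the mean and covariance recursions by differential equations, without error bounds. Its last step uses only that the centres of $p_t$ and $q_t$ have the same limit. Since both covariances have order $1/t$, the centres must in fact agree to $o(t^{-1/2})$.

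The closest rigorous work that we know is by Dehaene and Barthelmé [3]. They compare a moment-matching update with a Taylor expansion, using integration by parts and the Brascamp–Lieb inequality, and apply the result to fixed points of expectation propagation. Chen and Ryzhov [2] prove consistency for several approximate Bayesian schemes by stochastic approximation. Lee et al. prove online Bernstein–von Mises theorems for different recursions: variational updates on growing mini-batches [5], and Newton-type updates after a warm start [6].

**Scope:** Identifiability alone does not imply convergence (Section 3.2), so the printed statement has no proof. We prove its conclusion under the hypotheses used in its published derivation, supplying the smoothness and moment conditions that [4] leaves unstated. The main proof is Appendix A. Its only probabilistic limit theorems are the ergodic theorem and the convergence of $L^2$-bounded martingales, and it uses none of the later appendices.

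## 2 The Gaussian Assumed Density Filter

As in the analysis of [4], the path $(X_t,Y_t)$ is generated under $\theta^\star$ and moments are matched exactly. We translate the parameter so that $\theta^\star=0$.

### 2.1 Approximating $p(\theta\mid x_{0:t},y_{0:t})$

We have $p_t\propto s_0s_1\cdots s_t$, where $s_0(\theta)=f_1(\theta)h(y_0\mid x_0,\theta)$ and $s_t(\theta)=g(x_t\mid x_{t-1},\theta)h(y_t\mid x_t,\theta)$. Starting from any nondegenerate Gaussian $q_0$, the filter takes $q_t=\mathcal N(\mu_t,\Sigma_t)$ to have the mean and covariance of $\hat p_t\propto s_tq_{t-1}$. Put

$$\Lambda_t=\Sigma_t^{-1},\qquad \eta_t=\Lambda_t\mu_t,\qquad \varepsilon_t^2=|\mu_t|^2+\operatorname{tr}\Sigma_t .$$

Thus $\varepsilon_t$ is the root mean square distance to $\theta^\star$, under both $q_t$ and $\hat p_t$.

The log-likelihood ratio $\ell_t(\theta)=\log(s_t(\theta)/s_t(0))$ satisfies

$$E[e^{\ell_t(\theta)}\mid\text{past}]\le1.\tag{1}$$

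By Fubini's theorem, the moments of $\hat p_t$ therefore exist almost surely. With $z_t=\nabla\ell_t(0)$ and $H_t=-\nabla^2\ell_t(0)$, define the Taylor remainder $\rho_t$ by

$$\ell_t(\theta)=z_t^T\theta-\tfrac12\theta^TH_t\theta+\rho_t(\theta).$$

### 2.2 Asymptotic performance

Let $\phi(\theta)=\min(|\theta|^2,|\theta|^3)$. We make three assumptions.

**(A1) Ergodicity.** The law of $X_t$ converges in total variation to an ergodic stationary law. In stationarity, $|z_t|^2$ and $\|H_t\|$ are integrable and $A=EH_t$ is positive definite.

**(A2) Smoothness.** The function $s_0$ is bounded, and is continuous and positive at $0$. Each $\ell_t$ is $C^2$, and for all $\theta$

$$\|\nabla^2\rho_t(\theta)\|\le L_t\min(|\theta|,1),\tag{2}$$

where $L_t=L(X_{t-1},X_t,Y_t)\ge1$ is square integrable in stationarity.

**(A3) Identifiability.** Almost surely, $tE_{p_t}\phi\to0$.

Condition (A3) asks only that the exact posterior concentrate. Appendix B shows that it follows from asymptotic normality as used in [4]. It also shows that, for a consistent posterior, (A3) is necessary for the conclusion.

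**Theorem 1.** *Under (A1)–(A3) there is a nonrandom $\delta>0$ such that, almost surely,*

$$\lim_{t\to\infty}D_{\rm KL}(p_t\|q_t)=0\quad\Longleftrightarrow\quad\limsup_{t\to\infty}\varepsilon_t<\delta .$$

Appendix A gives the proof. The condition on the right is the closeness assumption of [4] with a fixed radius. It presupposes neither a rate nor convergence of the filter. The idea is that, in the natural parameters $(\eta_t,\Lambda_t)$, each update adds $(z_t,H_t)$ up to an error controlled by $\varepsilon_t$. The recursion can then be summed directly.

### 2.3 Locally smooth models

Smoothness far from $\theta^\star$ can be removed by truncation (Appendix C). This admits, for instance, an unknown log-variance.

**Theorem 2.** *In (A2), require the $C^2$ property and (2) only on a fixed ball around $\theta^\star$. Assume also that $E\|H_t\|^2<\infty$ in stationarity and that $\ell_t(\theta)\le L_t(1+|\theta|^2)$ for all $\theta$. Under (A1) and (A3), almost surely, $D_{\rm KL}(p_t\|q_t)\to0$ if and only if $\varepsilon_t\to0$.*

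## 3 Examples

In this section and in Appendix D we do not translate $\theta^\star$ to the origin.

### 3.1 Nonlinear autoregression (`SIN`)

The first example of [4] has $X_t\sim\mathcal N(\sin(\theta x_{t-1}),1)$ and a Gaussian prior. The transition mean is bounded, so the chain satisfies Doeblin's condition and has all moments. Moreover $A=E[X_t^2\cos^2(\theta^\star X_t)]>0$, and (2) holds with $L_t=C(1+|X_{t-1}|)^3(1+|X_t|)$. Hence (A1) and (A2) hold, although the likelihood is not log-concave.

### 3.2 An identifiable model where the filter never moves (`HERMITE`)

Let $P_k$ be the Hermite polynomials orthogonal for the weight $e^{-\theta^2}$. For $k=3,4,5,6$ put $u_k(\theta)=\kappa P_k(\theta)e^{-\theta^2/2}$, with $\kappa>0$ so small that $|u_k|\le\frac12$. Consider

$$\Theta\sim\mathcal N(0,1),\qquad X_0=3,\qquad \Pr(X_t=\pm k\mid x_{t-1},\theta)=\frac{1\pm u_k(\theta)}8,\qquad Y_t\sim\mathcal N(x_t,1),$$

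with $q_0$ equal to the prior.

**Proposition 3.** *For every $\theta^\star$, this model satisfies (A1)–(A3) and its posterior is almost surely asymptotically Gaussian. Nevertheless $q_t=\mathcal N(0,1)$ for all $t$, and $D_{\rm KL}(p_t\|q_t)\to\infty$ almost surely.*

The reason is that each $u_k$ is orthogonal to $1,\theta,\theta^2$ under $\mathcal N(0,1)$, so no observation changes the matched moments. Appendix D verifies the remaining claims.

## References

[1] S. G. Bobkov, G. P. Chistyakov, and F. Götze. Fisher information and the central limit theorem. *arXiv:1204.6650*, 2012.

[2] Y. Chen and I. O. Ryzhov. Consistency analysis of sequential learning under approximate Bayesian inference. *Operations Research*, 68(1):295–307, 2020.

[3] G. Dehaene and S. Barthelmé. Expectation propagation in the large-data limit. *arXiv:1503.08060*, 2015.

[4] Y. B. Erol, Y. Wu, L. Li, and S. Russell. A nearly-black-box online algorithm for joint parameter and state estimation in temporal models. 2016.

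[5] J. Lee, J. Choi, and M. Chae. Online Bernstein–von Mises theorem. *arXiv:2504.05661*, 2025.

[6] J. Lee, J. Choi, D. Kim, and M. Chae. Bayesian online learning in the one-pass regime: Frequentist validity and uncertainty quantification. *arXiv:2604.27442*, 2026.

[7] M. Opper and O. Winther. A Bayesian approach to on-line learning. In D. Saad, editor, *On-line Learning in Neural Networks*, pages 363–378. Cambridge University Press, 1998.

# Appendix

## A Proof for Theorem 1

Put $B_t=3L_t^2$, and let $b$ be its stationary mean. Set $a=\lambda_{\min}(A)$ and $\delta=\min(1,a/(4b))$. Unmarked sums run over $1\le i\le t$. Constants $C$ may depend on the path, but not on $t$ or $\theta$. Integrating (2) gives

$$|\nabla\rho_t(\theta)|\le L_t\min(|\theta|,|\theta|^2),\qquad|\rho_t|\le L_t\phi.\tag{3}$$

Almost surely, for $0\le\gamma<1$,

$$\frac1t\sum H_i\to A,\qquad \sum B_i\,i^{-\gamma}\sim\frac{b\,t^{1-\gamma}}{1-\gamma},\qquad\sum z_i=O(t^{3/5}).\tag{4}$$

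These are shift-invariant events, so by (A1) it suffices to check them in stationarity. The first two follow from the ergodic theorem and summation by parts. For the third, (1) and Jensen's inequality give $E[\ell_t(\theta)\mid\text{past}]\le0$. By (3), $E[z_t\mid\text{past}]^T\theta\le O(|\theta|^2)$ as $\theta\to0$, which forces $E[z_t\mid\text{past}]=0$. Thus $\sum z_i\,i^{-3/5}$ is an $L^2$-bounded martingale. It converges, and Kronecker's lemma applies.

Fix a path on which (4) and (A3) hold. The rest of the proof is deterministic.

**Step 1: one update.** Comparing natural parameters with Taylor coefficients follows [3]. We do it through the classical formula for the gap in the Cramér–Rao inequality (see, e.g., [1]), which we rederive.

**Lemma 4.** *If $\varepsilon_t\le1$, then*

$$\|\Lambda_t-\Lambda_{t-1}-H_t\|\le B_t\varepsilon_t,\qquad|\eta_t-\eta_{t-1}-z_t|\le B_t\varepsilon_t^2 .$$

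*Proof.* Take expectations under $\hat p_t$, so that $E|\theta|^2=\varepsilon_t^2$. Put $M=\Lambda_{t-1}+H_t$ and

$$v=\nabla\log\hat p_t=\eta_{t-1}+z_t-M\theta+\nabla\rho_t .$$

Since $\nabla v$ is bounded and $\hat p_t$ has second moments, we may integrate by parts:

$$Ev=0,\qquad E[v(\theta-\mu_t)^T]=-I,\qquad E[vv^T]=M-E\nabla^2\rho_t .$$

Let $r=v+\Lambda_t(\theta-\mu_t)$. The first two equations show that $r$ is orthogonal to all affine functions, and that $E[rr^T]=E[vv^T]-\Lambda_t$. The third then gives the exact identity

$$\Lambda_t=M-E\nabla^2\rho_t-E[rr^T].\tag{5}$$

Because $\nabla\rho_t-r$ is affine, Pythagoras gives $E|r|^2\le E|\nabla\rho_t|^2\le L_t^2\varepsilon_t^2$. Hence

$$\|\Lambda_t-M\|\le L_t\varepsilon_t+L_t^2\varepsilon_t^2\le2L_t^2\varepsilon_t .$$

Finally, $Ev=0$ reads $\eta_t-\eta_{t-1}-z_t=(\Lambda_t-M)\mu_t+E\nabla\rho_t$. The right side has norm at most $2L_t^2\varepsilon_t^2+L_t\varepsilon_t^2\le B_t\varepsilon_t^2$. ∎

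**Step 2: summation.** Suppose $\limsup\varepsilon_t<\delta$. Sum Lemma 4, absorbing finitely many initial steps into $C$:

$$\Big\|\Lambda_t-\sum H_i\Big\|\le C+\sum B_i\varepsilon_i,\qquad\Big|\eta_t-\sum z_i\Big|\le C+\sum B_i\varepsilon_i^2 .\tag{6}$$

Since $b\delta\le a/4$, the first bound and (4) give $\Lambda_t\succeq(at/2)I$ for large $t$. Therefore $\varepsilon_t\le 2|\eta_t|/(at)+Ct^{-1/2}$.

Let $m_t=\max_{1\le i\le t}i^{2/5}\varepsilon_i$. Apart from finitely many initial $i$, we have $\varepsilon_i^2\le\delta m_t\,i^{-2/5}$ for $i\le t$. The second bound in (6) and (4) now give

$$t^{2/5}\varepsilon_t\le C+\frac{2\delta}{a}\,m_t\,t^{-3/5}\sum B_i\,i^{-2/5}\le C+\big(\tfrac56+o(1)\big)m_t .$$

As $m_t$ is nondecreasing, it follows that $m_t\le C+0.9\,m_t$, so $m_t$ is bounded. Substituting in (6),

$$\varepsilon_t=O(t^{-2/5}),\qquad\Lambda_t-\sum H_i=O(t^{3/5}),\qquad\eta_t-\sum z_i=O(t^{1/5}).\tag{7}$$

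**Step 3: the divergence.** We have $p_t\propto q_te^{F+G_t}$, where $F=\log(s_0/s_0(0))$ and

$$G_t(\theta)=\Big(\sum z_i-\eta_t\Big)^T\theta-\tfrac12\theta^T\Big(\sum H_i-\Lambda_t\Big)\theta+\sum\rho_i(\theta).$$

By (3), (4) and (7),

$$|G_t|\le C\big(t^{1/5}|\theta|+t^{3/5}|\theta|^2+t\phi\big)\le C\big(t^{-1/15}+t\phi\big).$$

The last inequality is immediate when $|\theta|\le t^{-1/3}$. For larger $|\theta|$, use $t\phi\ge t^{2/3}|\theta|^2\ge t^{1/3}|\theta|$.

Now $tE_{p_t}\phi\to0$ by (A3). Since $q_t$ is Gaussian, also $tE_{q_t}\phi\le Ct\varepsilon_t^3\to0$. So $E|G_t|\to0$ under both laws, and both concentrate at $0$. Consider

$$D_{\rm KL}(p_t\|q_t)=E_{p_t}[F+G_t]-\log E_{q_t}e^{F+G_t}.$$

The function $F$ is bounded above and tends to $0$ at the origin, so the first term has $\limsup\le0$. Under $q_t$ we have $F+G_t\to0$ in probability, so $\liminf E_{q_t}e^{F+G_t}\ge1$. Hence $D_{\rm KL}(p_t\|q_t)\to0$.

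Conversely, suppose $D_{\rm KL}(p_t\|q_t)\to0$. Since $p_t$ concentrates at $0$, Pinsker's inequality shows that $q_t$ does too. For Gaussians this means $\varepsilon_t\to0$. ∎

## B The identifiability condition

Assume (A1) and (A2). We use the inequality $\phi(x+y)\le8\phi(x)+8\phi(y)$.

**Asymptotic normality implies (A3).** In [4, Appendix B], the posterior mode $\hat\theta_t$ tends to $\theta^\star$, and the posterior is asymptotically Gaussian about it with covariance $A^{-1}/t$. We read this as saying that $W=\sqrt t(\theta-\hat\theta_t)$ converges under $p_t$ to a Gaussian, together with its second moments. Then $|W|^2$ is uniformly integrable, so

$$tE_{p_t}\phi(\theta-\hat\theta_t)=E_{p_t}\big[|W|^2\min(1,|W|/\sqrt t)\big]\to0 .$$

By (3) and (4), the inequality $p_t(\hat\theta_t)\ge p_t(0)$ gives

$$0\le C+Ct^{3/5}|\hat\theta_t|-(a/2-o(1))\,t|\hat\theta_t|^2 .$$

Thus $\hat\theta_t=O(t^{-2/5})$ and $t\phi(\hat\theta_t)\to0$, which proves (A3).

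**Convergence implies (A3).** Suppose only that $p_t$ concentrates at $0$ and that $D_{\rm KL}(p_t\|q_t)\to0$. Then $\varepsilon_t\to0$ as above. Step 2 does not use (A3), so it gives $\Lambda_t\succeq(at/2)I$ for large $t$ and $t\phi(\mu_t)\to0$.

Put $\psi_t=(at/8)\phi(\theta-\mu_t)$. By Jensen's inequality,

$$E_{p_t}\psi_t\le D_{\rm KL}(p_t\|q_t)+\log E_{q_t}e^{\psi_t}.$$

Under $q_t$ we have $\psi_t\le\frac14|Z|^2\min(1,C|Z|/\sqrt t)$ with $Z$ standard normal. By dominated convergence the right side of the display tends to $0$, and (A3) follows.

## C Proof for Theorem 2

Let the ball have radius $2R$. Choose a smooth $\chi$ with values in $[0,1]$, equal to $1$ on $|\theta|\le R$ and supported in $|\theta|<2R$. Put $\tilde\ell_t=\chi\ell_t$, extended by zero. Replace $L_t$ by a large constant multiple of $L_t+|z_t|+\|H_t\|$. Then $\tilde\ell_t$ satisfies (A2), $|\tilde\ell_t|\le L_t$, and $\rho_t\le L_t\phi$ everywhere.

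The proof of (4) and Step 3 need a lower bound on $\rho_t$ only near $0$, and the converse is unchanged. It therefore suffices to prove (6), with $2B_i$ in place of $B_i$, on almost every path with $\varepsilon_t\to0$.

**Truncating one update.** Tildes denote the result of a single update from $q_{t-1}$ using $\tilde\ell_t$. Put $w=\Lambda_{t-1}^{1/2}(\theta-\mu_{t-1})$, $c=R^2/16$, and

$$\xi_t=\int(1+|w|^2)e^{|w|^2/4}(1+e^{\ell_t})\,q_{t-1}\,d\theta,\qquad\tau_t=\xi_t\exp\big(L_t-c\lambda_{\min}(\Lambda_{t-1})\big).$$

By (1), $E\xi_t$ is bounded uniformly in $t$.

Suppose $\varepsilon_{t-1}\le R/2$. Then $e^{\ell_t}$ and $e^{\tilde\ell_t}$ differ only where $|w|^2/4\ge c\lambda_{\min}(\Lambda_{t-1})$, and by at most $1+e^{\ell_t}$. Every real affine function $\psi$ satisfies $\psi^2\le(1+|w|^2)\int\psi^2q_{t-1}$. Consequently

$$\Big|\int\psi^2(e^{\ell_t}-e^{\tilde\ell_t})q_{t-1}\Big|\le\tau_t\int\psi^2e^{\tilde\ell_t}q_{t-1}.$$

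Suppose also that $\tau_t\le\frac14$ and $\varepsilon_t\le\frac12$. After normalization, the two second-moment matrices of $(1,\theta)$ are each at most $1+4\tau_t$ times the other. The same holds for their inverses, which have the form $\begin{pmatrix}1+\mu^T\eta&-\eta^T\\-\eta&\Lambda\end{pmatrix}$. Thus

$$\tilde\varepsilon_t^2\le2\varepsilon_t^2,\qquad(1-4\tau_t)\tilde\Lambda_t\preceq\Lambda_t\preceq(1+4\tau_t)\tilde\Lambda_t,\qquad|\eta_t-\tilde\eta_t|\le C\tau_t(1+\|\tilde\Lambda_t\|).\tag{8}$$

**The truncation errors are summable.** Let $\mathcal E(n,N)$ be the event that, for all $k\ge1$,

$$\Big\|\sum_{j=1}^kH_{n+j}-kA\Big\|\le N+\frac{ak}4,\qquad\sum_{j=1}^kB_{n+j}\le Nk,\qquad\xi_{n+k}\le Nk^2 .$$

By (A1), the ergodic theorem and Markov's inequality, $\liminf_n\Pr(\mathcal E(n,N))\to1$ as $N\to\infty$. So, almost surely, there is an $N$ for which $\mathcal E(n,N)$ holds for infinitely many $n$.

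Fix such a path with $\varepsilon_t\to0$. Take $K$ large in terms of $N$ and the model. Then choose $n$ such that $\mathcal E(n,N)$ holds and $\varepsilon_t^2\le1/K$ for all $t\ge n$. Define

$$V_k=KI+\sum_{j=1}^k\Big(H_{n+j}-\big(2K^{-1/2}B_{n+j}+j^{-2}\big)I\Big).$$

For large $K$ we have $\frac12(K+ak)I\preceq V_k\preceq2(K+\|A\|k)I$.

We claim that $\Lambda_{n+k}\succeq V_k$ for all $k$. This holds for $k=0$. If it holds for $k-1$, then

$$\tau_{n+k}\le Nk^2\exp\Big(\sqrt{Nk}-\tfrac c2\big(K+a(k-1)\big)\Big)\le\frac1{4k^2(\|V_k\|+1)},\tag{9}$$

where one large $K$ makes the second inequality hold for all $k\ge1$. Lemma 4, applied to the truncated update, gives $\tilde\Lambda_{n+k}\succeq V_k+k^{-2}I$. By (8) and (9),

$$\Lambda_{n+k}\succeq(1-4\tau_{n+k})(V_k+k^{-2}I)\succeq V_k .$$

This proves the claim, and (9) shows that $\tau_t$ decays exponentially.

For $t>n$, Lemma 4 also gives $\|\tilde\Lambda_t\|\le\|\Lambda_{t-1}\|+\|H_t\|+B_t$. Together with (8) and $\prod_{t>n}(1+4\tau_t)<\infty$, this yields $\|\tilde\Lambda_t\|=O(t)$. Hence $\|\Lambda_t-\tilde\Lambda_t\|$ and $|\eta_t-\tilde\eta_t|$ are summable. Summing Lemma 4 over the truncated updates gives (6) with $2B_i$. ∎

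## D Proof for Proposition 3

Section 3.2 shows that $q_t=\mathcal N(0,1)$ for all $t$. Write $u=(u_3,\dots,u_6)$ and $\Delta=u(\theta)-u(\theta^\star)$, and let $c$ denote positive constants.

Consecutive Hermite polynomials have no common zero, so $u_k(\theta^\star)\ne0$ for some $k\in\{4,5\}$. Wherever $u_k\neq0$, the Hermite recurrence gives

$$\theta=\frac{u_{k+1}+2k\,u_{k-1}}{2u_k}.$$

The right side is a Lipschitz function of $u$ near $u(\theta^\star)$. Hence $|\Delta|\ge c\min(|\theta-\theta^\star|,1)$ for all $\theta$. In particular $u'(\theta^\star)\ne0$, so

$$A=\sum_{k=3}^6\frac{u_k'(\theta^\star)^2}{4(1-u_k(\theta^\star)^2)}>0 .$$

The states $X_1,X_2,\dots$ are independent and identically distributed, and the first three derivatives of $\ell_t$ are uniformly bounded. This gives (A1) and (A2).

Regard the total log-likelihood as a function of $u\in[-\frac12,\frac12]^4$. Almost surely, its Hessian is at most $-ctI$ for large $t$, and its gradient at $u(\theta^\star)$ is $O(t^{3/5})$. For large $t$ and $|\theta-\theta^\star|\ge t^{-7/20}$, it follows that

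$$\sum\ell_i(\theta)\le Ct^{3/5}|\Delta|-ct|\Delta|^2\le-ct^{3/10}.$$

On the remaining interval, $\sum\rho_i=O(t^{-1/20})$ and the prior is constant up to a factor $1+o(1)$. There $f_1e^{\sum\ell_i}$ is uniformly $1+o(1)$ times a Gaussian kernel. This kernel has centre $\theta^\star+O(t^{-2/5})$, variance asymptotic to $1/(At)$, and mass at least $ct^{-1/2}$.

The posterior is therefore asymptotically Gaussian, with convergence of all rescaled moments, and (A3) holds. Since $p_t$ concentrates at a point while $q_t=\mathcal N(0,1)$ stays fixed, $D_{\rm KL}(p_t\|q_t)\to\infty$. ∎
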